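\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newenvironment{sciabstract}{\begin{quote}\bf}{\end{quote}}

\title{Order preferences characterize low-degree community detection in hypergraph block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{sciabstract}
A community detection method for non-uniform hypergraphs has to weigh hyperedges of different orders against each other, and the best weights depend on parameters that are rarely known. We determine what this ignorance costs for methods that are polynomials in the data. We work in a Poisson hypergraph block model with $n$ nodes, a fixed number of equal-sized communities, equal expected degrees and bounded $\chi^2$ signal. The orders, their number and the hyperedge shapes are otherwise arbitrary. Our main result is an inverse theorem. Every test of degree $D\le cn$ comes with a list of $\rme^{O(D)}$ fixed weightings of the orders such that, on each model where the test succeeds, some weighting in the list has signal-to-noise ratio at least $1-\eps$. The same holds for estimators normalized under the null model. Conversely, given a list of at most $\rme^{cn}$ weightings, a spectral algorithm with polynomial cost per weighting achieves weak recovery with probability $1-\eps$ whenever one of them has ratio at least $1+\eps$. For hypergraphs with $O(n)$ hyperedges, it follows that tests of logarithmic degree can reach the Kesten--Stigum limit without knowing the parameters exactly when the hyperedges concentrate on $O(\log n)$ orders. The lower bounds concern polynomials and do not cover all efficient algorithms.
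\end{sciabstract}

\section*{Introduction}

In a sparse dyadic network with a fixed number of communities, one number is believed to decide whether the communities can be found efficiently. This is the Kesten--Stigum (KS) signal-to-noise ratio, which measures the instability of belief propagation at its uninformative fixed point~\cite{decelle,abbe}. Spectral methods such as the Bethe Hessian~\cite{saade} are attractive because they need no model parameters. The picture for uniform hypergraphs is similar~\cite{angelini,stephan}.

Non-uniform hypergraphs are different. One order may be informative and another pure noise, or two orders may support competing partitions. Li, Schaub and Peel~\cite{lsp} showed that their Bethe Hessian then favors particular orders and particular \emph{shapes}, meaning ways in which a hyperedge is split across communities. They argued that every algorithm has to make choices of this kind. They also observed that their spectral threshold is weaker than that of belief propagation, and asked for spectral methods that close the gap.

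When the model is known and the orders are bounded, the right choice is understood. Liu, Mohanty and Raghavendra~\cite{lmr} reach the KS limit with matrix weights derived from belief propagation. Fernandez, Stephan and Zhu~\cite{fsz} analyze weighted non-backtracking operators and confirm the achievability of thresholds conjectured in~\cite{chodrow}. Kunisky~\cite{kunisky} proves a matching low-degree lower bound for uniform hypergraphs, and~\cite{ghl} treats multilayer networks. For unknown parameters, the closest result is due to Lei, Zhang and Zhu~\cite{lzz}. They study two communities in layers whose assortativity has a random sign, and locate a computational barrier up to logarithmic factors.

These works each fix a model or a prior and compute its threshold. The claim of~\cite{lsp} is a statement about methods, and it calls for a different kind of result. Given an arbitrary method, on which models can it succeed at the same time? Could a nonlinear method infer the right weights from the data and so avoid the choice?

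In this work we answer these questions for polynomials in the data, a standard proxy for efficient computation~\cite{hs,wein}. For a fixed number of equal-sized communities with equal expected degrees and bounded signal, we show that a polynomial of degree $D$ can do no better than to try $\rme^{O(D)}$ weightings fixed in advance (Theorem~\ref{thm:inverse}). The bound is independent of the number of nodes and of the number of orders, and it preserves the sharp constant in the threshold. We then give a spectral algorithm that attains the threshold of any list of weightings, with no restriction on the orders (Theorem~\ref{thm:algorithm}).

Together these results reduce low-degree detectability, for an arbitrary family of such models, to a covering problem. They also give a single algorithm that matches every low-degree method on every prior that can be sampled, and a criterion for when the gap of~\cite{lsp} can be closed. Low-degree polynomials have earlier been compared with sum-of-squares algorithms~\cite{hkprss}, statistical queries~\cite{bbhls} and approximate message passing~\cite{mw}, and covers are known to characterize statistical query complexity~\cite{feldman}. We know of no earlier result that reduces them to a list of fixed spectral methods.

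\section*{Community detection with unknown hyperedge shapes}

\subsection*{The hyper stochastic block model with arbitrary shapes}

Fix the number of communities $q\ge2$, put $r=q-1$, and let $n$ be a multiple of $q$. The labels $\psi\in[q]^n$ are uniform among assignments with $n/q$ nodes in each community. We are given a finite set $\calK$ of orders $\kappa\ge2$ and the expected number $m_\kappa>0$ of hyperedges of each order. Both may depend on $n$ in any way.

A \emph{model} is a collection $g=(g_\kappa)$ of symmetric \emph{shape functions} $g_\kappa:[q]^\kappa\to[0,\infty)$ with $\E[g_\kappa(z)\mid z_1]=1$ for uniform $z$. This condition says that all communities have the same expected degree in each order. Given $\psi$, each tuple $e=(v_1,\dots,v_\kappa)\in[n]^\kappa$ occurs as a hyperedge $N_e$ times, independently, where
\begin{equation}
N_e\sim\mathrm{Poisson}(\mu_e),\qquad \mu_e=m_\kappa n^{-\kappa}g_\kappa(\psi_{v_1},\dots,\psi_{v_\kappa}) \enspace .
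\end{equation}
Repeated nodes are allowed. We write $\E_g$ for expectation under the model $g$, and $\E_0$ for the null model $g_\kappa\equiv1$. Except in Corollary~\ref{cor:gap}, the orders need not be distinct, so the results also cover layers and labeled hyperedges.

Let $\chi_\kappa^2=\E(g_\kappa(z)-1)^2$. We call a model \emph{$K$-bounded}, for a constant $K\ge1$, if
\begin{equation}\label{eq:bounded}
\chi_\kappa^2\le K\quad\text{for all }\kappa,\qquad \sum_\kappa m_\kappa\chi_\kappa^2\le Kn \enspace .
\end{equation}
With $O(n)$ hyperedges, this holds for a suitable $K$ whenever the orders are bounded or the shape functions are bounded. It excludes a constant fraction of perfectly homogeneous hyperedges of growing order.

\subsection*{Order preferences and their signal-to-noise ratio}

Fix $\phi:[q]\to\mathbb R^r$ with $\E\phi(z)=0$ and $\E\phi(z)\phi(z)^T=I$, so that $\phi(a)^T\phi(b)=q\one\{a=b\}-1$. The \emph{profile} of a model is the collection $\theta=(\theta_\kappa)$ of symmetric matrices
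\begin{equation}
\theta_\kappa=\sqrt{b_\kappa}\,M_\kappa,\qquad M_\kappa=\E\big[g_\kappa(z)\phi(z_1)\phi(z_2)^T\big],\qquad b_\kappa=\frac{\kappa(\kappa-1)m_\kappa}{n} \enspace .
\end{equation}
Here $b_\kappa$ is $\kappa-1$ times the average $\kappa$-degree. For two collections of symmetric $r\times r$ matrices, put
\begin{equation}
[w,\theta]=\Big\|\sum_\kappa w_\kappa\otimes\theta_\kappa\Big\|,\qquad |\theta|=[\theta,\theta]^{1/2} \enspace ,
\end{equation}
where $\|\cdot\|$ is the operator norm. A \emph{preference} is a collection $w$ with $|w|=1$. We define
\begin{equation}
\snr_w=[w,\theta]^2,\qquad \snr_{\rm KS}=\max_w\snr_w=|\theta|^2 \enspace .
\end{equation}
The last equality is a Cauchy--Schwarz inequality proved in Appendix~\ref{app:bracket}. For two communities, $w$ is a unit vector and $\snr_w=\langle w,\theta\rangle^2$.

In the symmetric model of~\cite{lsp}, $M_\kappa=\lambda_\kappa I$ with $\lambda_\kappa=(d_{\rm in}^{(\kappa)}-d_{\rm out}^{(\kappa)})/d^{(\kappa)}$. Whenever $M_\kappa=\lambda_\kappa I$, the unweighted preference $w_\kappa\propto\sqrt{b_\kappa}\,I$ and the optimal preference give, respectively,
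\begin{equation}\label{eq:bh}
\snr_{\rm BH}=\frac{(\sum_\kappa b_\kappa\lambda_\kappa)^2}{\sum_\kappa b_\kappa},\qquad \snr_{\rm KS}=\sum_\kappa b_\kappa\lambda_\kappa^2 \enspace .
\end{equation}
The first is the Bethe Hessian ratio of~\cite{lsp}. The second is the additive form of the belief propagation threshold~\cite{chodrow,fsz}, which differs from the product formula proposed in~\cite{lsp}.

\subsection*{Low-degree methods}

Let $U$ be the $n\times r$ matrix with rows $\phi(\psi_v)^T/\sqrt n$. Its columns are orthonormal, and $n(UU^T)_{uv}=q\one\{\psi_u=\psi_v\}-1$ records which nodes share a community.

A \emph{test of degree $D$} is a nonzero polynomial $f$ of degree at most $D$ in the counts $(N_e)$. An \emph{estimator of degree $D$} is a nonzero $n\times n$ matrix $f$ of such polynomials. We call both \emph{methods}, and define their \emph{scores} on a model $g$ to be, respectively,
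\begin{equation}\label{eq:score}
\frac{|\E_g f|}{(\E_0f^2)^{1/2}}\qquad\text{and}\qquad \frac{\sqrt n\,|\E_g\langle f,UU^T\rangle|}{(\E_0\|f\|_F^2)^{1/2}} \enspace .
\end{equation}
The coefficients are unrestricted. A centered test needs a diverging score to separate $g$ from the null model in the usual sense~\cite{wein}. An estimator that has constant correlation with $UU^T$, and is no larger on the null model than on $g$, has a score of order $\sqrt n$.

\subsection*{Spectral clustering with a list of preferences}

Let $y_v=\one_{\{v\}}-\one/n\in\mathbb R^n$. For a hyperedge $e=(v_1,\dots,v_\kappa)$ and a preference $w$, put
\begin{equation}\label{eq:trail}
B_e=\sum_{a\ne b}y_{v_a}y_{v_b}^T,\qquad X_e=\frac{w_\kappa\otimes B_e}{\sqrt{b_\kappa}},\qquad F_w=\sum_{e_1,\dots,e_\ell}X_{e_1}\cdots X_{e_\ell} \enspace .
\end{equation}
The last sum runs over sequences of $\ell$ distinct observed hyperedges, where repeated copies of a tuple count as distinct. Thus $F_w$ is a weighted and centered count of walks that never reuse a hyperedge. Given a list $\calW$ of preferences, we proceed as follows.
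\begin{enumerate}
\item Set aside a small random fraction of the hyperedges.
\item For each $w\in\calW$, approximate $F_w$ on the remaining hyperedges, with $\ell$ of order $\log n$.
\item Among the pairs $(x,y)$ of singular vectors of all these matrices, keep the one for which the hyperedges set aside give the largest estimate of $|\E\sum_e N_e\,x^TX_ey|$.
\item Round $x$ to a set of nodes.
\end{enumerate}
Appendix~\ref{app:algorithm} specifies each step. We say that the output achieves \emph{$c$-weak recovery} if the fractions of two communities that it contains differ by at least $c$, as in~\cite{abbe}.

\section*{Detectability limits for a family of models}

Throughout, $0<\eps<1$. The positive constants $C$ and $c$ depend only on $q$, $K$ and $\eps$, and $n$ is large in terms of these three. Nothing depends on $\calK$ or on $(m_\kappa)$.

\paragraph{Every low-degree method has a short list of preferences.}

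\begin{theorem}\label{thm:inverse}
Let $f$ be a method of degree $D$, where $1\le D\le cn$. There is a list $\calW$ of at most $\rme^{CD}$ preferences such that every $K$-bounded model on which $f$ has score at least $C$ satisfies
\[
\max_{w\in\calW}\snr_w\ge1-\eps \enspace .
\]
\end{theorem}

A list that serves all models generally needs a length exponential in the number of orders. Theorem~\ref{thm:inverse} replaces the number of orders by the degree.

The proof (Appendix~\ref{app:inverse}) builds the list greedily. Whenever $f$ succeeds on a model that is not yet covered, we record its profile and add the normalized sums of boundedly many recorded profiles. A perceptron-type inequality shows that the graph joining strongly correlated profiles in this record contains no large complete bipartite subgraph, and is therefore sparse. On the other hand, one polynomial can succeed on all the recorded models only if a fraction $\rme^{-O(D)}$ of the pairs are strongly correlated. This bounds the length of the record.

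\paragraph{Every list of preferences can be attained.}

\begin{theorem}\label{thm:algorithm}
Let $\calW$ be a list of at most $\rme^{cn}$ preferences. Consider the $K$-bounded models with $\max_{w\in\calW}\snr_w\ge1+\eps$.
\begin{enumerate}
\item[(a)] On each of them, the algorithm above achieves $c$-weak recovery with probability at least $1-\eps$. It needs only $\calW$, $(m_\kappa)$, $q$, $K$ and $\eps$. Its number of arithmetic operations is $|\calW|$ times a polynomial in $n$, $|\calK|$ and the size of the hypergraph.
\item[(b)] A single test of degree at most $C\log(n|\calW|)$ has score at least $n$ on all of them.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:algorithm}) uses no path counting. The second moments of $F_w$ are exactly those of an ordinary power of a complex Gaussian matrix, whatever the sparsity and the orders. Gaussian matrix concentration then gives the sharp threshold.

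For a family $\mathcal F$ of $K$-bounded models, let $N_s(\mathcal F)$ be the length of the shortest list that reaches ratio $s$ on every member. Let $D(\mathcal F)$ be the least degree of a test with score at least $n$ on every member. The two theorems give
\begin{equation}
c\log N_{1-\eps}(\mathcal F)\ \le\ D(\mathcal F)\ \le\ C\log\big(n\,N_{1+\eps}(\mathcal F)\big) \enspace ,
\end{equation}
where the first inequality assumes $D(\mathcal F)\le cn$ and the second assumes $N_{1+\eps}(\mathcal F)\le\rme^{cn}$.

\paragraph{One algorithm matches all low-degree methods.}
The list can be found without knowing the polynomial.

\begin{corollary}\label{cor:universal}
Let $\pi$ be any distribution on $K$-bounded models and let $1\le D\le cn$. There is an algorithm that uses $\pi$ only through the profiles of at most $\rme^{CD}$ independent draws, costs $\rme^{CD}$ times a polynomial, and has the following property. Draw $g\sim\pi$ and run the algorithm on a hypergraph with shapes $g$ and expected counts $(1+\eps)m_\kappa$. For every method $f$ of degree $D$, the probability that $f$ has score at least $C$ on $g$ (at counts $m_\kappa$) while the algorithm fails to achieve $c$-weak recovery is at most $\eps$.
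\end{corollary}

In particular, suppose that some polynomial of degree $O(\log n)$ detects the communities under a prior that can be sampled efficiently. That polynomial may take quasi-polynomial time to evaluate. A polynomial-time algorithm nevertheless recovers the communities weakly from slightly more data.

\section*{Consequences for higher-order trade-offs}

\subsection*{Shape preference}

The conditions in both theorems involve the shapes only through the matrices $M_\kappa$. For two communities, if $a$ is the number of nodes of a random $\kappa$-hyperedge in the first community, then
\begin{equation}
M_\kappa=1-\frac{4\,\E[a(\kappa-a)]}{\kappa(\kappa-1)} \enspace .
\end{equation}
A $2+2$ split therefore costs $4/3$ as much as a $3+1$ split, and a $3+2$ split costs $3/2$ as much as a $4+1$ split. These are the switching ratios found for the Bethe Hessian in~\cite{lsp}. For one known uniform model, the fact that only pair statistics enter the low-degree limit is in~\cite{kunisky}. Theorems~\ref{thm:inverse} and~\ref{thm:algorithm} show that this remains so for every $K$-bounded family. At the detectability limit, a low-degree method gains nothing from any other shape preference.

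\subsection*{Order preference}

The choice between orders, in contrast, can be costly.

\begin{corollary}\label{cor:mean}
Suppose that the shape functions $g_\kappa$ are drawn independently, that the model is always $K$-bounded, and that always $\|\theta_\kappa\|_F^2\le K/L$ for some $L\ge1$. Let $\bar\theta=\E\theta$.
\begin{enumerate}
\item[(a)] If $|\bar\theta|^2\le1-\eps$, every method of degree $1\le D\le c\min(L,n)$ has score below $C$ with probability at least $1-C\rme^{-cL}$.
\item[(b)] If $|\bar\theta|^2\ge1+\eps$, the single preference $w=\bar\theta/|\bar\theta|$ has $\snr_w\ge1+\eps/2$ with probability at least $1-C\rme^{-cL}$.
\end{enumerate}
\end{corollary}

For examples we use the \emph{star shape} with parameter $\lambda\in[0,1]$. The hyperedge picks a home community uniformly. Each member comes from it with probability $\sqrt\lambda$, and is otherwise a uniform node. This shape has $M_\kappa=\lambda I$ and $\chi_\kappa^2\le(1+r\lambda)^\kappa$.

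Take $\calK=\{L+1,\dots,2L\}$ with $L\to\infty$ and $L=o(n)$, and let $m_\kappa=\alpha n/L$ for a constant $\alpha$. Use star shapes in which the numbers $L\lambda_\kappa$ are independent copies of a fixed, bounded, nonnegative random variable that is not identically zero. Then $\bar\theta/|\bar\theta|$ is the unweighted preference, and $\snr_{\rm BH}=|\bar\theta|^2+o(1)$ in probability. So \emph{$\snr_{\rm BH}=1$ is the exact limit for methods of degree $o(L)$}, in the sense that none of them succeeds below it. The ratio $\snr_{\rm KS}$ is larger by the factor $\E[\lambda^2]/(\E\lambda)^2$, and its threshold is attained with $\rme^{O(L)}$ preferences. This gap occurs already for two assortative communities.

Competing partitions behave in the same way. Keep $\calK$ and $m_\kappa$, and let each label consist of a fixed number $J$ of bits. Each order independently picks one bit uniformly, and follows a two-community star shape on that bit with a common $\lambda$ of order $1/L$. Then $|\bar\theta|^2=\lambda^2\sum_\kappa b_\kappa/J^2$, while $\snr_{\rm KS}=\lambda^2\sum_\kappa b_\kappa/J+o(1)$ in probability. Not knowing which order supports which partition multiplies the number of hyperedges needed at degree $o(L)$ by $J$.

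\subsection*{Closing the gap between the two limits}

Let $L_\delta$ be the least number of orders that account for all but at most $\delta n$ of the expected hyperedges.

\begin{corollary}\label{cor:gap}
Suppose that the orders are distinct and that $\sum_\kappa m_\kappa\le Kn$.
\begin{enumerate}
\item[(a)] There are $\delta=\delta(q,K,\eps)>0$ and an explicit list of at most $\rme^{CL_\delta}$ preferences that reaches ratio $1+\eps/2$ on every $K$-bounded model with $\snr_{\rm KS}\ge1+\eps$.
\item[(b)] Suppose that $L_\delta\to\infty$ for some fixed $\delta>0$, and let $s\ge1$. There is a constant $K'$ such that every sequence of methods of degree $o(\min(L_\delta,n))$ has bounded score on some sequence of $K'$-bounded models with star shapes and $\snr_{\rm KS}\ge s$.
\end{enumerate}
\end{corollary}

Hence tests of degree $O(\log n)$ can reach the KS limit uniformly over bounded models, for every bound and every margin, if and only if $L_\delta=O(\log n)$ for every $\delta>0$. In that case Theorem~\ref{thm:algorithm} gives a polynomial-time spectral algorithm that needs no knowledge of the shapes. The condition holds for every fixed distribution of orders, however heavy its tail. When it fails, no constant multiple of the KS threshold suffices for all bounds $K'$.

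\section*{Discussion}

The thesis that every method has to choose between orders is correct for low-degree methods, in a quantitative form. A method of degree $D$ can hedge between $\rme^{O(D)}$ preferences and no more. With few relevant orders, this is enough to try them all. With many, success on some models excludes success on others, even among models well above the KS limit.

The results have several restrictions. Theorem~\ref{thm:inverse} is unconditional, but it is about polynomials, and low-degree bounds do not always extend to all efficient algorithms~\cite{buhai}. Estimators are normalized under the null model, which is natural when the parameters are unknown but differs from normalizing under the planted model. The algorithm returns one informative set of nodes, with probability $1-\eps$ rather than $1-o(1)$. Finally, the constants deteriorate as $q$ or $K$ grows. It would be interesting to find the analogue of Theorem~\ref{thm:inverse} for unbounded signal or a growing number of communities.

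\clearpage
\appendix

\section{The inverse theorem}\label{app:inverse}

In this section, we first record the properties of the bracket $[\cdot,\cdot]$. We then bound the low-degree correlation between two models, and use this bound to prove Theorem~\ref{thm:inverse}.

\subsection{Properties of profiles}\label{app:bracket}

The map $R\mapsto\sum_\kappa\theta_\kappa R\theta'_\kappa$ is self-adjoint for the Frobenius inner product, so
\begin{equation}\label{eq:variational}
[\theta,\theta']=\max_{\|R\|_F=1}\Big|\sum_\kappa\tr(\theta_\kappa R\,\theta'_\kappa R^T)\Big| \enspace .
\end{equation}
Write $R=O\Sigma O'^T$ with singular values $s_i$. The sum in~\eqref{eq:variational} equals
\[
\sum_{\kappa,i,j}s_is_j\,(O^T\theta_\kappa O)_{ij}\,(O'^T\theta'_\kappa O')_{ij} \enspace .
\]
Apply the Cauchy--Schwarz inequality, and then~\eqref{eq:variational} with $O\Sigma O^T$ and $O'\Sigma O'^T$ in place of $R$. This gives Haagerup's inequality $[\theta,\theta']\le|\theta||\theta'|$; see~\cite{oh}. The triangle inequality for the operator norm, and the choice $R=I/\sqrt r$, give
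\begin{equation}\label{eq:norms}
|\theta+\theta'|^2\le|\theta|^2+2[\theta,\theta']+|\theta'|^2,\qquad |\theta|^2\le\sum_\kappa\|\theta_\kappa\|_F^2\le r|\theta|^2 \enspace .
\end{equation}
In particular, $|\cdot|$ is a norm.

Each shape function has an orthogonal expansion
\begin{equation}\label{eq:expansion}
g_\kappa(z)=1+\sum_{A\subseteq[\kappa],\ |A|\ge2}\Big\langle\hat g_{\kappa,A},\bigotimes_{a\in A}\phi(z_a)\Big\rangle,\qquad \sum_A\|\hat g_{\kappa,A}\|_F^2=\chi_\kappa^2 \enspace .
\end{equation}
The terms with $|A|=1$ vanish because the expected degrees are equal, and $\hat g_{\kappa,A}=M_\kappa$ when $|A|=2$. Hence $\binom\kappa2\|M_\kappa\|_F^2\le\chi_\kappa^2$, and for a $K$-bounded model
\begin{equation}\label{eq:profilebound}
\|\theta_\kappa\|_F^2\le2m_\kappa\chi_\kappa^2/n,\qquad |\theta|^2\le\sum_\kappa\|\theta_\kappa\|_F^2\le2K \enspace .
\end{equation}

\subsection{The correlation between two models}

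The tests of degree $D$, together with zero, form a finite-dimensional Hilbert space with inner product $\E_0[ff']$. The estimators form one with inner product $\E_0\langle f,f'\rangle$. Work in either space, and let $\Lambda_g$ represent the linear functional in the numerator of~\eqref{eq:score}. The score of $f$ on $g$ is then $|\langle f,\Lambda_g\rangle|/\|f\|$. The next lemma is a two-model version of the standard overlap computation (compare~\cite{kunisky}).

\begin{lemma}\label{lem:pair}
There is a constant $C_1$ such that the following holds for $1\le D\le cn$ and all $K$-bounded $g,g'$. We always have $|\langle\Lambda_g,\Lambda_{g'}\rangle|\le C_1^D$. If $[\theta,\theta']\le1-\eps/4$, then $|\langle\Lambda_g,\Lambda_{g'}\rangle|\le C_1$.
\end{lemma}

\begin{proof}
Let $\nu_e=m_\kappa n^{-\kappa}$ be the null rates. The normalized products of Charlier polynomials $h_\alpha$, indexed by multi-indices $\alpha=(\alpha_e)$, are an orthonormal basis under the null model, and
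\[
\E_g[h_\alpha\mid\psi]=\prod_e\frac{(\mu_e-\nu_e)^{\alpha_e}}{\sqrt{\nu_e^{\alpha_e}\,\alpha_e!}} \enspace .
\]
Take independent labelings $\psi,\psi'$, with rates $\mu,\mu'$ under $g,g'$. Put $R=U^TU'$ and $Y=n\|R\|_F^2$. Summing over $|\alpha|\le D$ gives
\begin{equation}\label{eq:overlap}
\langle\Lambda_g,\Lambda_{g'}\rangle=\E\Big[\omega\sum_{k\le D}\frac{\Xi^k}{k!}\Big],\qquad \Xi=\sum_e\frac{(\mu_e-\nu_e)(\mu'_e-\nu_e)}{\nu_e} \enspace ,
\end{equation}
where $\omega=1$ for tests and $\omega=Y$ for estimators.

For a uniform node $v$ we have $\E\,\phi(\psi_v)\phi(\psi'_v)^T=R$. The nodes of a uniform tuple are independent, so~\eqref{eq:expansion} gives
\[
\Xi=\sum_\kappa m_\kappa\sum_{|A|\ge2}\big\langle\hat g_{\kappa,A},R^{\otimes|A|}\hat g'_{\kappa,A}\big\rangle \enspace .
\]
The terms with $|A|=2$ add up to $\frac n2\sum_\kappa\tr(\theta_\kappa R\theta'_\kappa R^T)$. Also $\|R\|\le1$ and $\sum_\kappa m_\kappa\chi_\kappa\chi'_\kappa\le Kn$. Therefore
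\begin{equation}\label{eq:xi}
|\Xi|\le K\min(Y,n),\qquad |\Xi|\le\Big(\tfrac12[\theta,\theta']+K\|R\|_F\Big)Y \enspace .
\end{equation}

Let $p_{ab}$ be the fraction of nodes with $\psi_v=a$ and $\psi'_v=b$. Then $\|R\|_F^2=q^2\sum_{a,b}(p_{ab}-q^{-2})^2$. By Stirling's formula, the probability of a given table $p$ is
\[
\frac{((n/q)!)^{2q}}{n!\prod_{a,b}(np_{ab})!}\le\frac{Cn^{q-1/2}\,\rme^{-n\,\mathrm{KL}(p)}}{\prod_{a,b}\sqrt{np_{ab}+1}},\qquad \mathrm{KL}(p)=\sum_{a,b}p_{ab}\log(q^2p_{ab}) \enspace .
\]
Near the uniform table, $\mathrm{KL}(p)=\frac12\|R\|_F^2+O(\|R\|_F^3)$. We can therefore choose a constant $0<\delta\le\eps/(32K)$ such that each table with $\|R\|_F\le\delta$ has probability at most $Cn^{-r^2/2}\rme^{-(1/2-\eps/32)Y}$.

A table is determined by the integers $np_{ab}$ with $a,b\le r$, and $Y\ge\sum_{a,b\le r}(np_{ab}-n/q^2)^2/n$. Comparison with a Gaussian integral in $r^2$ dimensions gives
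\begin{equation}\label{eq:central}
\E\Big[(1+Y)\,\rme^{(1/2-3\eps/32)Y}\,\one\{\|R\|_F\le\delta\}\Big]\le C \enspace .
\end{equation}
By Pinsker's inequality, the event $\|R\|_F>\delta$ has probability at most $n^C\rme^{-c_0n}$ for a constant $c_0>0$.

We now use $\sum_{k\le D}x^k/k!\le a^{-D}\rme^{ax}$, valid for $x\ge0$ and $0<a\le1$. On the event $\|R\|_F>\delta$, take $a=\min(1,c_0/(3K))$ and use $|\Xi|\le Kn$. If $D\le cn$ with $c$ small, this event contributes $o(1)$ to~\eqref{eq:overlap}. On the event $\|R\|_F\le\delta$, take $a=1/(4K)$ and use $|\Xi|\le KY$. By~\eqref{eq:central}, the contribution is at most $C(4K)^D$, which proves the first claim. If $[\theta,\theta']\le1-\eps/4$, then~\eqref{eq:xi} gives $|\Xi|\le(1/2-3\eps/32)Y$ on this event. Taking $a=1$ proves the second claim.
\end{proof}

\subsection{Building the list}

Put $\gamma=\sqrt{1-\eps}$, and fix an integer $t$ with
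\begin{equation}\label{eq:t}
\big(\gamma+\sqrt{2K/t}\big)^2<1-\eps/2 \enspace .
\end{equation}
For profiles $\theta^1,\dots,\theta^j$ and $A\subseteq[j]$, write $\theta^A=\sum_{i\in A}\theta^i$. Let $\calW(\theta^1,\dots,\theta^j)$ consist of the preferences $\theta^A/|\theta^A|$ with $|A|\le t$ and $\theta^A\ne0$. It has at most $(j+1)^t$ members.

We say that a list \emph{covers} a model if one of its members has $\snr_w\ge1-\eps$. A sequence of models $g^1,\dots,g^T$, with repetitions allowed, is \emph{fresh} if no $g^j$ is covered by $\calW(\theta^1,\dots,\theta^{j-1})$.

\begin{lemma}\label{lem:fresh}
Let $f$ be a method of degree $1\le D\le cn$. A fresh sequence of $K$-bounded models, on each of which $f$ has score at least $\sqrt{C_1+1}$, has length $T\le\rme^{CD}$.
\end{lemma}

\begin{proof}
We first bound sums of profiles, as in the perceptron convergence argument~\cite{novikoff}. We claim that $|\theta^A|\le\gamma k+\sqrt{2Kk}$ whenever $|A|=k\le t$. Let $j=\max A$ and $A'=A\setminus\{j\}$. Freshness gives $[\theta^{A'},\theta^j]\le\gamma|\theta^{A'}|$. By~\eqref{eq:norms}, \eqref{eq:profilebound} and induction on $k$,
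\[
|\theta^A|^2\le(|\theta^{A'}|+\gamma)^2+2K\le\big(\gamma k+\sqrt{2K(k-1)}\big)^2+2K\le\big(\gamma k+\sqrt{2Kk}\big)^2 \enspace .
\]
With~\eqref{eq:t} and Haagerup's inequality, this gives
\begin{equation}\label{eq:nobiclique}
[\theta^A,\theta^B]<(1-\eps/2)\,t^2\qquad\text{whenever }|A|=|B|=t \enspace .
\end{equation}

Call an ordered pair $(i,j)$, possibly with $i=j$, \emph{heavy} if $[\theta^i,\theta^j]>1-\eps/4$. Fix a net $\mathcal N$ of mesh $\eps/(16K)$ and constant size in the Frobenius unit sphere of $r\times r$ matrices. The quadratic form in~\eqref{eq:variational} has norm at most $2K$. So for each heavy pair there are $R\in\mathcal N$ and a sign $s$ such that
\begin{equation}\label{eq:color}
s\sum_\kappa\tr(\theta^i_\kappa R\,\theta^j_\kappa R^T)\ge1-\eps/2 \enspace .
\end{equation}
Fix $(R,s)$ and mark the pairs that satisfy~\eqref{eq:color} in a $T\times T$ array. The left side is bilinear in the two profiles. A fully marked $t\times t$ subarray would therefore contradict~\eqref{eq:nobiclique}. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{kst}, a $T\times T$ array with no such subarray has at most $2tT^{2-1/t}$ marks. Hence there are at most $4t|\mathcal N|T^{2-1/t}$ heavy pairs.

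Normalize $\|f\|=1$ and choose signs $s_i$ with $s_i\langle f,\Lambda_{g^i}\rangle\ge\sqrt{C_1+1}$. By Lemma~\ref{lem:pair},
\[
(C_1+1)T^2\le\Big\|\sum_is_i\Lambda_{g^i}\Big\|^2\le C_1T^2+4t|\mathcal N|\,T^{2-1/t}C_1^D \enspace .
\]
Thus $T\le(4t|\mathcal N|C_1^D)^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Start from the empty sequence. As long as $f$ has score at least $\sqrt{C_1+1}$ on some $K$-bounded model that the current list does not cover, append that model. The sequence remains fresh, so the process stops after $T\le\rme^{CD}$ steps. The final list covers all such models and has at most $(T+1)^t$ members.
\end{proof}

\section{Spectral clustering with a list of preferences}\label{app:algorithm}

In this section, we compute the first two moments of the matrices $X_e$ and transfer the problem to a Gaussian matrix. We then analyze the algorithm. Sums over distinct samples were used to estimate matrix powers in~\cite{kv}, and self-avoiding walks were used for community detection in~\cite{hs}. We rely on three known results.

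\begin{enumerate}
\item[(H)] \emph{Hypercontractivity}~\cite[Chapter 10]{odonnell}. If $h:[q]^\kappa\to\mathbb R$ is a sum of functions of at most four coordinates each, then $\|h\|_2\le C_q\|h\|_1$ under the uniform measure.
\item[(F)] \emph{Intrinsic freeness}~\cite[Theorem 2.1]{bbvh}. Let $G=A_0+\sum_i\gamma_iA_i$, with self-adjoint $d\times d$ matrices $A_i$ and independent standard Gaussians $\gamma_i$. Let $G_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free semicircular variables $s_i$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\sup_{\|M\|_F\le1}\sum_{i\ge1}|\tr A_iM|^2$. With probability at least $1-\rme^{-u^2}$, the spectrum of $G$ lies within $C_0(\sqrt{v\sigma}(\log d)^{3/4}+vu)$ of that of $G_{\rm free}$, where $C_0$ is universal.
\item[(P)] \emph{Gaussian moment inequality}~\cite{pisier}. For a polynomial $P$ of independent standard Gaussians and $p\ge2$, we have $\|P-\E P\|_p\le C_0\sqrt p\,\big\||\nabla P|\big\|_p$.
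\end{enumerate}

Fix a $K$-bounded model, a preference $w$ and the labels $\psi$. Put
\begin{gather*}
V=I_r\otimes U,\qquad \Theta=\sum_\kappa w_\kappa\otimes\theta_\kappa,\qquad \rho=\|\Theta\|=\sqrt{\snr_w}\le\sqrt{2K} \enspace ,\\
S=\sum_e\mu_eX_e,\qquad \Phi(H)=\sum_e\mu_eX_eHX_e \enspace .
\end{gather*}

\subsection{Mean and covariance}

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(i)] $S=V\Theta V^T$.
\item[(ii)] $\sum_e\mu_e\langle A,X_e\rangle^2\le C\|A\|_F^2/n$ for every real matrix $A$.
\item[(iii)] For fixed $\eta>0$ and large $n$, $\|\Phi^k(I)\|\le C_\eta(1+\eta)^{2k}$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the matrix $B_e$ of a random hyperedge of order $\kappa$. Its label vector $z$ has density $g_\kappa$. Given $z$, its nodes are independent and uniform in their communities.

(i) We have $\E[y_{v_a}\mid z]=U\phi(z_a)/\sqrt n$. Hence $\E B=\kappa(\kappa-1)UM_\kappa U^T/n$, and the claim follows on summing over $\kappa$.

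(ii) Let $A$ first be an $n\times n$ matrix and put $h(z)=\E[\langle A,B\rangle^2\mid z]$. This is a nonnegative sum of functions of at most four coordinates. For uniform $z$, the vectors $y_{v_a}$ are independent and centered, with covariance at most $I/n$. So $\|h\|_1\le2\kappa(\kappa-1)\|A\|_F^2/n^2$. By (H) and~\eqref{eq:bounded},
\begin{equation}\label{eq:covB}
\E\langle A,B\rangle^2\le\|g_\kappa\|_2\|h\|_2\le C\kappa(\kappa-1)\|A\|_F^2/n^2 \enspace .
\end{equation}
For an $rn\times rn$ matrix with blocks $A_{ij}$, apply~\eqref{eq:covB} to $\sum_{i,j}(w_\kappa)_{ij}A_{ij}$, whose Frobenius norm is at most $\|w_\kappa\|_F\|A\|_F$. Then use $m_\kappa/b_\kappa=n/(\kappa(\kappa-1))$ and $\sum_\kappa\|w_\kappa\|_F^2\le r$.

(iii) Put $H_\kappa=n\,\E B^2/(\kappa(\kappa-1))$. We first show that
\begin{equation}\label{eq:Hk}
H_\kappa\preceq(1+C_2/n)I+C_2UU^T \enspace .
\end{equation}
The matrix $H_\kappa$ kills $\one$ and commutes with all permutations that preserve $\psi$. It therefore preserves the range of $U$, and also the space $\mathcal V$ of vectors that sum to zero on each community. Summing~\eqref{eq:covB} over the coordinates of $Bx$ gives $\|H_\kappa\|\le C$, which handles the range of $U$.

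Now let $x\in\mathcal V$ be a unit vector. By~\eqref{eq:covB}, $\E\|U^TBx\|^2\le C\kappa(\kappa-1)/n^2$. The projection of $Bx$ on $\mathcal V$ is $\sum_{a\ne b}\xi_a\langle\xi_b,x\rangle$, where $\xi_a$ is the projection of $y_{v_a}$. Given $z$, the $\xi_a$ are independent and centered. Their covariance $\Gamma_{z_a}$ is $q/n$ times the projector on the part of $\mathcal V$ supported on community $z_a$. The conditional second moment of the projection is thus
\[
\sum_{a\ne b}\big(\tr\Gamma_{z_a}\cdot x^T\Gamma_{z_b}x+x^T\Gamma_{z_a}\Gamma_{z_b}x\big) \enspace .
\]
Here $\tr\Gamma_{z_a}\le1$, and $\E\,x^T\Gamma_{z_b}x=1/n$ because $z_b$ is uniform. The expectation is therefore at most $\kappa(\kappa-1)(1/n+q^2/n^2)$. This proves~\eqref{eq:Hk}.

The map $\Psi(A)=\sum_\kappa w_\kappa Aw_\kappa$ is positive, and it has norm $|w|^2=1$ for the Frobenius norm. So $Q=\sum_{k\ge0}(1+\eta)^{-k}\Psi^k(I)$ satisfies $I\preceq Q\preceq C_\eta I$ and $\Psi(Q)\preceq(1+\eta)Q$. Put $H=Q\otimes(I+C_2UU^T)$. By~\eqref{eq:Hk},
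\[
\Phi(Q\otimes I)=\sum_\kappa w_\kappa Qw_\kappa\otimes H_\kappa\preceq(1+\eta)(1+C_2/n)H \enspace .
\]
Part (ii) gives $x^T\Phi(yy^T)x\le C/n$ for unit vectors $x,y$. Hence $\|\Phi(Q\otimes C_2UU^T)\|\le C_\eta/n$. For large $n$ we conclude that $\Phi(H)\preceq(1+\eta)^2H$. Since $I\preceq H\preceq C_\eta I$, the claim follows.
\end{proof}

\subsection{Reduction to a Gaussian matrix}

Let $\zeta_e$ be independent complex Gaussians with $\E\zeta_e=\E\zeta_e^2=0$ and $\E|\zeta_e|^2=1$. Put
\[
Z=\sum_e\zeta_eA_e,\qquad A_e=\sqrt{\mu_e}\,X_e \enspace .
\]
The next identity is the coherent-state representation of Poisson variables~\cite{peliti}. It holds for any finite family of real matrices $X_e$ and rates $\mu_e$.

\begin{lemma}\label{lem:gauss}
We have $\E F_w=S^\ell$. For every real affine function $\mathcal A$ of a matrix, $\E\,\mathcal A(F_w)^2=\E\,|\mathcal A((S+Z)^\ell)|^2$.
\end{lemma}

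\begin{proof}
Write $\mathcal A((\sum_ex_eX_e)^\ell)=\sum_\alpha c_\alpha\prod_ex_e^{\alpha_e}$. Counting sequences of distinct copies gives $\mathcal A(F_w)=\sum_\alpha c_\alpha\prod_e(N_e)_{\alpha_e}$, where $(N)_a$ is the falling factorial. For $N\sim\mathrm{Poisson}(\mu)$ and $x=\mu+\sqrt\mu\,\zeta$,
\[
\E(1+s)^N(1+s')^N=\rme^{\mu(s+s'+ss')}=\E\,\rme^{sx+s'\bar x} \enspace .
\]
Comparing coefficients gives $\E(N)_a(N)_b=\E\,x^a\bar x^b$, and in particular $\E(N)_a=\mu^a$. Both claims follow by independence.
\end{proof}

\begin{lemma}\label{lem:powers}
Fix $\beta>1$, and let the constants depend on it. With probability at least $1-\rme^{-cn}$, we have $\|Z^k\|\le C\beta^k$ for all $k\ge0$. Moreover, $\E\|Z\|^p\le C^p$ for $1\le p\le n$, and $(\E\|Z^k\|^p)^{1/p}\le C\beta^k$ for $p\ge1$ and $pk\le cn$.
\end{lemma}

\begin{proof}
The free model of $Z$ is $Z_{\rm free}=\sum_eA_e\otimes(s_e+\mathrm is'_e)/\sqrt2$. We bound its powers as for free circular elements (compare~\cite{kemp}). On the full Fock space, $(s_e+\mathrm is'_e)/\sqrt2=l_e+\tilde l_e^*$, where the $l_e$ and $\tilde l_e$ are isometries with mutually orthogonal ranges. Put $\mathcal L=\sum_eA_e\otimes l_e$ and $\tilde{\mathcal L}=\sum_eA_e\otimes\tilde l_e$. Then $\tilde{\mathcal L}^*\mathcal L=0$, so
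\[
Z_{\rm free}^k=\sum_{j=0}^k\mathcal L^j(\tilde{\mathcal L}^*)^{k-j},\qquad \|\mathcal L^j\|^2=\|\tilde{\mathcal L}^j\|^2=\|\Phi^j(I)\| \enspace .
\]
Lemma~\ref{lem:moments}(iii), with $1+\eta<\beta$, gives $\|Z_{\rm free}^k\|\le C(k+1)(1+\eta)^k$. Hence $\|(z-Z_{\rm free})^{-1}\|\le C$ for all complex $|z|\ge\beta$.

Apply (F) to the self-adjoint dilation of $z-Z$. By Lemma~\ref{lem:moments}, $\sigma\le C$ and $v\le C/\sqrt n$. For $z=0$ we obtain $\Pr(\|Z\|>C+Cu/\sqrt n)\le\rme^{-u^2}$. This gives the bound on $\E\|Z\|^p$, and also $\|Z\|\le C_3$ with probability at least $1-\rme^{-n}$. For a fixed $|z|\ge\beta$, take $u$ to be a small multiple of $\sqrt n$. Then the least singular value of $z-Z$ is at least $c$ with probability $1-\rme^{-cn}$.

The least singular value is $1$-Lipschitz in $z$. A union bound over a net of constant size in $\{\beta\le|z|\le C_3+1\}$ gives $\|(z-Z)^{-1}\|\le C$ for all $|z|\ge\beta$, with probability $1-\rme^{-cn}$. Cauchy's formula on $|z|=\beta$ now gives $\|Z^k\|\le C\beta^k$. By Cauchy--Schwarz, the exceptional event contributes at most $\rme^{-cn/2}C^{pk}$ to $\E\|Z^k\|^p$. This is at most $1$ when $pk/n$ is small enough.
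\end{proof}

\begin{lemma}\label{lem:signal}
Fix $\beta>1$ and suppose that $\rho\ge\beta^2$. Let $\ell$ be the least odd integer with $\beta^\ell\ge n$. Then
\[
\E\|F_w\|_F^2\le C\rho^{2\ell},\qquad \E\|V^TF_wV-\Theta^\ell\|_F^2=o(\rho^{2\ell}) \enspace .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}, we may replace $F_w$ by $(S+Z)^\ell$.

Let $x,y$ be columns of $V$ and let $1\le k\le\ell$. The variable $P=x^TZ^ky$ has mean zero, because the law of $Z$ is invariant under multiplication by a phase. Lemma~\ref{lem:moments}(ii), applied to real and imaginary parts, gives
\[
|\nabla P|\le\frac C{\sqrt n}\sum_{j<k}\|Z^j\|\,\|Z^{k-1-j}\| \enspace .
\]
Take $p=\lceil\log n\rceil$. By (P) and Lemma~\ref{lem:powers}, $\|P\|_p\le C(\log n)^{3/2}n^{-1/2}\beta^k$. Put $\Delta_k=V^TZ^kV$, a matrix of constant size. By Markov's inequality, outside an event of probability $n^{-\omega(1)}$,
\begin{equation}\label{eq:good}
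\|\Delta_k\|\le n^{-1/4}\beta^k,\qquad \|Z^k\|\le C\beta^k\qquad(1\le k\le\ell) \enspace .
\end{equation}
The exceptional event is negligible, since $\E\|(S+Z)^\ell\|_F^4\le n^C$.

Assume~\eqref{eq:good}. Expand $(S+Z)^\ell$ into words in $S$ and $Z$. Write $VG_kV^T$ for the sum of the words of length $k$ that begin and end with $S$. Then
\begin{equation}\label{eq:words}
(S+Z)^\ell=Z^\ell+\sum_{i,j\ge0,\ i+j<\ell}Z^iVG_{\ell-i-j}V^TZ^j \enspace .
\end{equation}
In $G_k$, each letter $S$ contributes a factor $\Theta$, and each maximal run $Z^j$ contributes a factor $\Delta_j$. A word is determined by the starting positions and the lengths of its runs. So, uniformly in $k\le\ell$,
\[
\|G_k-\Theta^k\|\le\rho^k\Big[\Big(1+n^{-1/4}\sum_{j\ge1}(\beta/\rho)^j\Big)^k-1\Big]=o(\rho^k) \enspace .
\]
Each term in the sum in~\eqref{eq:words} has rank at most $r^2$ and norm at most $C\rho^\ell(\beta/\rho)^{i+j}$. Also $\|Z^\ell\|_F\le C\sqrt n\,\beta^\ell\le C\rho^\ell$. This proves the first bound. Finally,
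\[
V^T(S+Z)^\ell V=\Delta_\ell+\sum_{i+j<\ell}\Delta_iG_{\ell-i-j}\Delta_j,\qquad \Delta_0=I \enspace .
\]
The term $i=j=0$ is $\Theta^\ell+o(\rho^\ell)$. By~\eqref{eq:good}, the other terms add up to $O(n^{-1/4}\rho^\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

\paragraph{Splitting.}
Set aside each hyperedge with probability $\eps/4$. Given $\psi$, the two resulting hypergraphs are independent Poisson models. For part (a), we define $\mu_e$, $X_e$, $S$ and $\rho$ from the larger one, and write $S_w$ to show the dependence on $w$. Some $w\in\calW$ has $\rho^2\ge(1+\eps)(1-\eps/4)\ge1+\eps/2$. Take $\beta=(1+\eps/2)^{1/4}$, and take $\ell$ as in Lemma~\ref{lem:signal}.

\paragraph{Computing $F_w$.}
We use color coding~\cite{ayz,hs}. Color the hyperedges independently and uniformly with $\ell$ colors. Let $F'$ be the part of the sum~\eqref{eq:trail} in which all $\ell$ colors appear. Dynamic programming over sets of colors computes $F'$ with $\ell2^\ell$ matrix products. Given the hypergraph, $\ell^\ell F'/\ell!$ has mean $F_w$.

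To bound its variance, give each color $j$ a sign $s_j$. Let $F(s)$ be the sum~\eqref{eq:trail} with each $X_e$ multiplied by the sign of its color. Then $F'$ is the average of $s_1\cdots s_\ell F(s)$ over all choices of signs. Apply Lemma~\ref{lem:gauss} to the colored hyperedges. With $\bar s$ the mean of the signs, it gives $\E\|F(s)\|_F^2=\E\|(\bar sS+Z)^\ell\|_F^2\le n^C$. Since $\ell^\ell/\ell!\le\rme^\ell$, averaging over polynomially many colorings yields a matrix $\hat F_w$ with $\E\|\hat F_w-F_w\|_F^2\le1$.

\paragraph{A good pair of singular vectors.}
Consider a preference $w\in\calW$ with $\rho\ge\beta^2$. Since $\ell+1$ is even, $\tr\Theta^{\ell+1}\ge\rho^\ell$. By Lemma~\ref{lem:signal} and Markov's inequality, with probability at least $1-\eps/4$,
\[
\|\hat F_w\|_F\le C\rho^\ell,\qquad \langle S_w,\hat F_w\rangle=\tr(\Theta V^T\hat F_wV)\ge\rho^\ell/2 \enspace .
\]
Let $(x_i,y_i)$ be the pairs of singular vectors of $\hat F_w$. By Cauchy--Schwarz, $\sum_i(x_i^TS_wy_i)^2\ge c$. On the other hand, $\sum_i|x_i^TS_wy_i|$ is at most the nuclear norm of $S_w$, which is at most $r^2\sqrt{2K}$. So some pair has $|x_i^TS_wy_i|\ge c_1$, for a constant $c_1>0$.

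\paragraph{Selection.}
There are at most $rn|\calW|$ candidates $(w,x,y)$. Divide the hyperedges that were set aside at random into $J=\lceil c_2n\rceil$ parts. In each part, a known multiple of $\sum_ex^TX_ey$ is an unbiased estimate of $x^TS_wy$. By Lemma~\ref{lem:moments}(ii), its variance is at most $CJ/n$. For small $c_2$, it is within $c_1/4$ of its mean with probability at least $3/4$. The parts are independent, so the median of the $J$ estimates has this accuracy except with probability $\rme^{-J/8}$.

Because $|\calW|\le\rme^{cn}$, all the medians are accurate with probability $1-o(1)$. The candidate with the largest absolute median then has $|x^TS_wy|\ge c_1/2$. Since $S_w=V\Theta V^T$ and $\|\Theta\|\le\sqrt{2K}$, it satisfies $\|V^Tx\|\ge c$.

\paragraph{Rounding.}
Write $x$ as $r$ blocks $x^{(i)}\in\mathbb R^n$. Draw a uniform unit vector $a\in\mathbb R^r$ and put $u=\sqrt n\sum_ia_ix^{(i)}$. Then $\|u\|^2\le n$. With probability at least $1-\eps/4$, we also have $\|U^Tu\|\ge c_3\sqrt n$ for a constant $c_3>0$.

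Let $\bar u$ be $u$ truncated to $[-\tau,\tau]$, where $\tau=2\sqrt r/c_3$. We have $\|u-\bar u\|_1\le n/\tau$, and the rows of $U$ have norm $\sqrt{r/n}$. So $\|U^T\bar u\|\ge c_3\sqrt n/2$. Now $\|U^T\bar u\|^2/n$ is the variance of the $q$ community averages of $\bar u$, so two of these averages differ by at least $c_3/2$. Output each node $v$ independently with probability $(1+\bar u_v/\tau)/2$. Hoeffding's inequality gives $c$-weak recovery. The total probability of failure is at most $\eps/2+o(1)$, which proves part (a).

\paragraph{The polynomial test.}
For part (b), use the whole hypergraph, take $\ell$ even, and put $f=\sum_{w\in\calW}\tr F_w$. This is a polynomial of degree $\ell$. For each $w$, $\E_g\tr F_w=\tr\Theta^\ell\ge0$. Hence $\E_gf\ge\beta^{2\ell}$ with $\beta=(1+\eps)^{1/4}$. Under the null model $S=0$, so Lemmas~\ref{lem:gauss} and~\ref{lem:powers} give $(\E_0f^2)^{1/2}\le Cn|\calW|\beta^\ell$ for $\ell\le cn$. The score is therefore at least $n$ for some even $\ell\le C\log(n|\calW|)$. \qed

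\section{Derivation of the trade-offs}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
We convert Lemma~\ref{lem:fresh} from a mistake bound into a sample bound, as in~\cite{littlestone}. Use the lemma with $\eps/4$ in place of $\eps$, and let $T\le\rme^{CD}$ be its bound. The algorithm draws $J=\lceil2T/\eps\rceil$ profiles from $\pi$ and applies Theorem~\ref{thm:algorithm} to $\calW(\theta^1,\dots,\theta^J)$.

Fix $f$, and consider independent draws $g^1,g^2,\dots$ from $\pi$. Let $u_j$ be the probability that $f$ has score at least $\sqrt{C_1+1}$ on $g^{j+1}$ and that $\calW(\theta^1,\dots,\theta^j)$ does not cover $g^{j+1}$. The draws for which this happens form a fresh sequence, so $\sum_ju_j\le T$. The lists grow with $j$, so $u_j$ is nonincreasing. Hence $u_J\le T/J\le\eps/2$.

With counts $(1+\eps)m_\kappa$, a covered model is $2K$-bounded and has ratio at least $(1-\eps/4)(1+\eps)\ge1+\eps/2$. Theorem~\ref{thm:algorithm} then fails with probability at most $\eps/2$.
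\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Fix a preference $w$. Each entry of $\sum_\kappa w_\kappa\otimes(\theta_\kappa-\bar\theta_\kappa)$ is a sum of independent centered terms, bounded by $2\|w_\kappa\|_F\sqrt{K/L}$. Since $\sum_\kappa\|w_\kappa\|_F^2\le r$, Hoeffding's inequality gives
\[
\Pr\big(\,\big|[w,\theta]-[w,\bar\theta]\big|>\eta\,\big)\le C\rme^{-c\eta^2L} \enspace .
\]
Part (b) follows because $[w,\bar\theta]=|\bar\theta|$ for the stated $w$. For part (a), apply Theorem~\ref{thm:inverse} with $\eps/2$. Every $w$ in its list has $[w,\bar\theta]\le\sqrt{1-\eps}$. By a union bound, the probability that some member has $\snr_w\ge1-\eps/2$ is at most $C\rme^{CD-cL}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
(a) By~\eqref{eq:profilebound}, the orders outside the $L_\delta$ most frequent contribute at most $2K\delta$ to $\sum_\kappa\|\theta_\kappa\|_F^2$. On the most frequent orders, the profile lies in a Euclidean ball of radius $\sqrt{2K}$ and dimension at most $r^2L_\delta$. A grid gives an $\eta$-net of this ball with $\rme^{O(L_\delta)}$ points. Take the list of its normalized nonzero points. The nearest point $\tilde\theta$ satisfies $|\theta-\tilde\theta|\le\eta+\sqrt{2K\delta}$, and
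\[
\big[\tilde\theta/|\tilde\theta|,\theta\big]\ge|\tilde\theta|-|\theta-\tilde\theta|\ge|\theta|-2|\theta-\tilde\theta| \enspace .
\]
It remains to choose $\eta$ and $\delta$ small.

(b) Discard the $L_\delta-1$ most frequent orders. The others carry more than $\delta n$ expected hyperedges, and each has $m_\kappa\le Kn/(L_\delta-1)$. Discard also the orders below $1+4s/\sqrt\delta$. There are boundedly many of these, so they carry $o(n)$ hyperedges. The remaining orders carry $\alpha n$ hyperedges, where $\delta/2\le\alpha\le K$.

Put $p=1/(4s)$ and $\beta=s\sqrt{8/\alpha}\le4s/\sqrt\delta$. Give each remaining order, independently with probability $p$, the star shape with $\lambda_\kappa=\beta/\sqrt{\kappa(\kappa-1)}\le1$. All other orders get $\lambda_\kappa=0$. Then $\chi_\kappa^2\le\rme^{2r\beta}$, and $\theta_\kappa$ is either $0$ or $\beta\sqrt{m_\kappa/n}\,I$. So Corollary~\ref{cor:mean} applies with $L=L_\delta$ and a constant $K'$, and
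\[
|\bar\theta|^2=p^2\beta^2\alpha=\tfrac12,\qquad \E\,\snr_{\rm KS}=p\beta^2\alpha=2s \enspace .
\]
The variance of $\snr_{\rm KS}$ is $O(1/L_\delta)$. With probability tending to one, the drawn model therefore has $\snr_{\rm KS}\ge s$, and the given method has bounded score on it.
\end{proof}

\end{document}
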